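\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\def\eop{\hfill\rule{2.5mm}{2.5mm}}
\def\pf{\par\smallbreak\noindent {\bf Proof.} \ }
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\textbf{\Large Covering numbers and small balls for invariant positive definite kernels on compact symmetric spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
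\maketitle

\begin{center}
\parbox{13cm}{\small {\bf Abstract:} We give a variational formula, in terms of the Schoenberg coefficients, for the small ball probabilities in the uniform norm of every centered Gaussian field with continuous invariant covariance on a symmetric space of compact type. The formula is exact up to constants, in the radius and in the exponent, that depend only on the space. Circle factors are allowed if the coefficients are non-increasing in the circle frequencies. Under an additional growth condition, the same formula gives the order of the metric entropy of the unit ball of the Reproducing Kernel Hilbert Space. On products of compact two-point homogeneous spaces this applies whenever the coefficients, multiplied by $\prod_i(1+k_i)^{1+\gamma}$ for some $\gamma>0$, are almost decreasing. As an application, we find the exact order for kernels defined by any compact set of mixed smoothness exponents above the continuity threshold.}
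\end{center}

\section{Introduction}\label{intro}

This paper gives matching upper and lower estimates for the covering numbers of the unit ball of a Reproducing Kernel Hilbert Space (RKHS) in the uniform norm, and for the small ball probabilities of the associated Gaussian field. The starting point is the work of Gonzalez and Jord\~ao \cite{GJ}, who bound the covering numbers of a zonal kernel on a compact two-point homogeneous space in terms of its Schoenberg coefficients. Their bounds have the same order for geometric coefficients, but not for power decay. Related estimates are in \cite{KT} and, for compact Lie groups, in \cite{ARG}. We ask which function of the coefficients governs the covering numbers when no particular rate is prescribed and the space has any rank.

The question changes in nature as soon as two spaces are multiplied, because the eigenvalues alone no longer give the answer. On a product of circles it contains the entropy problem for Sobolev classes of mixed smoothness \cite[Section 6]{DTU}. By the correspondence of Kuelbs and Li \cite{KL,LiLinde}, this is a form of the small ball problem for the Brownian sheet. The case of two factors is due to Talagrand \cite{Tal} and Temlyakov \cite{Tem}. For more factors a logarithmic gap remained for a long time \cite{DKLL,BLV}, and the sharp order is proved in the recent paper of Bilyk, Neumayer and Ullrich \cite{BNU}, which also treats tensor product Mat\'ern fields. That is the closest earlier result, and its order is a particular value of our formula (Example \ref{expoly}). Mourtada \cite{Mou} has characterized the small ball probabilities of general Gaussian processes through the geometry of the index set. Here the class of processes is smaller, and the answer is computed from the coefficients alone.

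We work on a product $\M=\M_1\times\cdots\times\M_p$ with its invariant probability measure. Each factor $\M_i=G_i/H_i$, of dimension $d_i$, is either a circle, with $G_i=O(2)$, or an irreducible symmetric space of compact type, with $G_i$ the identity component of the isometry group. We put $d=d_1+\cdots+d_p$. Every compact two-point homogeneous space is an admissible factor. Every symmetric space of compact type, for instance a compact semisimple Lie group, is finitely covered by such a product without circles. Lifting a kernel to the cover changes neither its covering numbers nor its small ball probabilities.

The space $L^2(\M_i)$ is a sum of inequivalent irreducible subspaces \cite{Hel}. The one with label $k$ has dimension $\tau_k$ and reproducing kernel $\tau_kJ_k(x,y)$, where $J_k$ is the spherical function and $|J_k|\leq J_k(x,x)=1$. On a two-point homogeneous space the labels are $k=0,1,\ldots$, the function $J_k$ is a normalized Jacobi polynomial in the cosine of the distance, and we set $\deg k=k$. On the other factors, $\deg k$ is the square root of the Laplace eigenvalue, rounded up. For $\bk=(k_1,\ldots,k_p)$ let $\tau_\bk=\prod\tau_{k_i}$ and $J_\bk=\prod J_{k_i}$. For $\bm\in\mathbb{Z}_+^p$ we write $\bk\leq\bm$ if $\deg k_i\leq m_i$ for all $i$, and
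$$
N_\bm:=\sum_{\bk\leq\bm}\tau_\bk\asymp\prod_{i=1}^p(1+m_i)^{d_i}.
$$

A \emph{kernel} will always be a non-zero, real, continuous, positive definite kernel invariant under $\prod G_i$. By the Schoenberg--Bochner--Godement theorem (see \cite{BPP}), it has an expansion
\begin{equation}\label{kernel}
K(x,y)=\sum_\bk a_\bk J_\bk(x,y),\qquad a_\bk\geq0,\quad \sum_\bk a_\bk<\infty .
\end{equation}
Its eigenvalues are $\lambda_\bk=a_\bk/\tau_\bk$. Let $B_K$ be the unit ball of the RKHS $\mathcal{H}_K$ and let $I_K:\mathcal{H}_K\to C(\M)$ be the embedding. The covering number $\CC(\epsilon,I_K)$ is the least number of balls of radius $\epsilon$ in $C(\M)$ that cover $B_K$. For a separable centered Gaussian field $X$ with covariance $K$ we put
$$
\LL_K(u):=-\ln\E e^{-u\|X\|_\infty}\in(0,\infty],\qquad u>0.
$$

The formula studied in this paper is
\begin{equation}\label{Phi}
\Phi_K(u):=\inf_{b}\left\{\sum_{\bm}b_\bm\ln\left(e+\frac{N_\bm}{b_\bm}\right)+\sum_\bk\tau_\bk\ln\left(1+\frac{u^2\lambda_\bk}{\rho_\bk}\right)\right\},\qquad \rho_\bk:=\sum_{\bm\geq\bk}b_\bm .
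\end{equation}
The infimum is over all families of masses $b_\bm\geq0$, $\bm\in\mathbb{Z}_+^p$, and terms with $b_\bm=0$ or $\lambda_\bk=0$ are zero. One may read the first sum as the cost of locating $b_\bm$ peaks among $N_\bm$ cells. The second sum is a logarithmic determinant. We also set
$$
\Psi_K(\epsilon):=\inf\{n\geq1:\ \Phi_K(\sqrt n/\epsilon)\leq n\}.
$$
Two conditions will appear.
\begin{itemize}
\item[(M)] For each circle factor $\M_i$, the coefficient $a_\bk$ is non-increasing in $k_i$. There is no condition if there are no circles.
\item[(R)] $\Phi_K$ is finite, and $\limsup_{u\to\infty}\Phi_K(Au)/\Phi_K(u)<A$ for some $A>1$.
\end{itemize}
The main result is that every kernel satisfying (M) obeys
\begin{equation}\label{main1}
1+\LL_K(u)\asymp1+\Phi_K(u),\qquad u>0,
\end{equation}
with constants depending only on $\M$. If (R) also holds, then
\begin{equation}\label{main2}
\ln\CC(\epsilon,I_K)\asymp\Psi_K(\epsilon),\qquad\mbox{as }\epsilon\to0^+ .
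\end{equation}

The upper estimate in (\ref{main1}) follows from the Khatri--\v{S}id\'ak inequality, a standard tool for small balls \cite{LiShao}. The main work is to show that it is sharp. We take a minimizer of a smoothed version of (\ref{Phi}) and build from it a signed Gaussian multiplicative chaos, in the sense of Kahane \cite{Kah}. The chaos plays the role of the Riesz products in \cite{Tem}, and minimality supplies the inequality that controls its second moment.

Section \ref{basic} collects the background. Section \ref{field} proves (\ref{main1}) and deduces the small ball estimates. Section \ref{cover} proves (\ref{main2}) and gives a sufficient condition on the coefficients. In Subsection \ref{mixed} we evaluate the formula for kernels of general mixed smoothness, and we close with comments on what remains open.

\section{Background and auxiliary results}\label{basic}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\M$. We use the following properties of a Gaussian field $X$ whose kernel $K$ has finite rank (see \cite{LiShao}).
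\begin{enumerate}
\item[g1.] (Anderson) $\PP(\|X-f\|_\infty\leq t)\leq\PP(\|X\|_\infty\leq t)$ for every $f$. In particular, $\LL_K$ increases with the coefficients of $K$.
\item[g2.] (Khatri--\v{S}id\'ak) $\PP(|Y_i|\leq t_i\mbox{ for all }i)\geq\prod_i\PP(|Y_i|\leq t_i)$ for centered jointly Gaussian variables $Y_i$.
\item[g3.] (Cameron--Martin) $\PP(\|X-f\|_\infty\leq t)\geq e^{-\|f\|_K^2/2}\,\PP(\|X\|_\infty\leq t)$.
\item[g4.] (Isoperimetry) If $\PP(\|X\|_\infty\leq t)\geq e^{-n}$, then $X$ is within uniform distance $t$ of $\sqrt{2n}\,B_K$ with probability at least $1/2$.
\end{enumerate}

Let $\mathcal{V}_\bm$ be the sum of the subspaces with $\bk\leq\bm$. Along a geodesic of the $i$-th factor, a function $f\in\mathcal{V}_\bm$ is an exponential sum with frequencies at most $Cm_i$. By Bernstein's inequality, a product of $c/(1+m_i)$-nets is a set $E_\bm\subset\M$ such that
\begin{equation}\label{norming}
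\#E_\bm\leq CN_\bm,\qquad\|f\|_\infty\leq2\max_{E_\bm}|f|,\quad f\in\mathcal{V}_\bm .
\end{equation}

We need some power decay of the spherical functions. For Jacobi polynomials this is classical. We include a proof for any rank, which combines an argument of Ragozin \cite{Rag} with the usual treatment of analytic images of measures \cite{RS}.

\begin{lem}\label{decay}
Let $G/H$ be an irreducible symmetric space of compact type with base point $o$. There are a finite set $Z\subset G/H$ and constants $C$ and $\kappa_0\in(0,1]$ such that
$$
|J_k(x,o)|\leq C\,(1+\deg k\cdot\dist(x,Z))^{-\kappa_0}\qquad\mbox{for all $k$ and $x$}.
$$
\end{lem}

\pf Passing to the universal cover, we may assume that $H$ is connected. It acts irreducibly on $\mathfrak{g}/\mathfrak{h}=T_o(G/H)$, which has dimension $q\geq2$. Let $Z$ be the set of fixed points of $H$. Then $go\in Z$ exactly when $g$ normalizes $H$. By irreducibility the points of $Z$ are isolated, so $Z$ is finite.

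Put $\varphi=J_k(\cdot,o)$, with $\Delta\varphi=-\Lambda^2\varphi$, so that $\Lambda\asymp\deg k$. The product formula is
$$
\int_H\varphi(g_1hg_2o)\,dh=\varphi(g_1o)\varphi(g_2o).
$$
It gives $|\varphi(g_1x)|\leq|\varphi(x)|$ when $g_1$ normalizes $H$. We may therefore assume that $o$ is a point of $Z$ nearest to $x$. Write $x=go$, where $g=\exp(\theta V)$, $V$ is a unit tangent vector, and $\theta=\dist(x,Z)$. These pairs $(\theta,V)$ form a compact set. By the product formula,
$$
\varphi(x)^q=\int_{H^q}\varphi(F(h))\,dh,\qquad F(h)=h_1gh_2g\cdots h_qg\,o .
$$
The map $F$ is constant when $\theta=0$. Hence $d_hF=\theta Q$, with $Q$ analytic in $(\theta,V,h)$. Set $\mathcal{J}=\det(QQ^*)$.

We claim that, for each of our pairs $(\theta,V)$, the function $\mathcal{J}$ is not identically zero in $h$. If $\theta>0$, define $\mathfrak{e}_0=\mathfrak{h}$ and $\mathfrak{e}_i=\mathfrak{h}+\Ad(h_ig)^{-1}\mathfrak{e}_{i-1}$. The differential is onto when $\mathfrak{e}_q=\mathfrak{g}$. Since $g$ does not normalize $H$, irreducibility shows that $\mathfrak{h}$ and the spaces $\Ad(hg)\mathfrak{h}$, $h\in H$, span $\mathfrak{g}$. So, as long as $\mathfrak{e}_{i-1}\neq\mathfrak{g}$, some $h_i$ makes $\dim\mathfrak{e}_i>\dim\mathfrak{e}_{i-1}$. If $\theta=0$, then $Q$ is the differential of $\sum_i\Ad(h_1\cdots h_i)V$. Its range is $\sum_i\Ad(h_1\cdots h_i)[\mathfrak{h},V]$, and the same successive choice applies. This proves the claim.

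By analyticity, some $h$-derivative of $\mathcal{J}$ is non-zero at each point. Compactness and van der Corput's sublevel estimate \cite{CCW} give $\kappa_1>0$ such that $\{h:\mathcal{J}\leq\varepsilon\}$ has measure at most $C\varepsilon^{\kappa_1}$, uniformly in $(\theta,V)$.

Write $\Delta=\sum_aV_a^2$ with Killing fields $V_a$, and let $Y_a=Q^*(QQ^*)^{-1}(V_a\circ F)$. Each $Y_a$ is $\mathcal{J}^{-1}$ times a vector field on $H^q$ that is smooth in all the variables, and
$$
\varphi\circ F=-(\Lambda\theta)^{-2}\sum_aY_a^2(\varphi\circ F)\qquad\mbox{where }\mathcal{J}>0.
$$
Insert a smooth cutoff in $\mathcal{J}/\varepsilon$ and integrate by parts twice. Since $|\varphi|\leq1$, we get $|\varphi(x)|^q\leq C\varepsilon^{\kappa_1}+C(\Lambda\theta)^{-2}\varepsilon^{-4}$. For $\Lambda\theta\geq1$, take $\varepsilon=(\Lambda\theta)^{-1/4}$. \eop

\medskip
The function $\psi(b,N):=b\ln(e+N/b)$ is increasing in both variables, and it is concave and subadditive in $b$. For $\bl\in\mathbb{Z}^p$ put $|\bl|=\sum_id_i|l_i|$. For $\bl\in\mathbb{Z}_+^p$, let $B_\bl$ be the block of labels with $\lfloor2^{l_i-1}\rfloor\leq\deg k_i<2^{l_i}$ for all $i$.

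\begin{lem}\label{elementary} Let $K$ be a kernel.
\begin{enumerate}
\item[(i)] For $A\geq1$ we have $\Phi_K(u)\leq\Phi_K(Au)\leq A\Phi_K(u)$ and $\Psi_K(\epsilon/A)\leq A^2\Psi_K(\epsilon)$. Also, $\Phi_K(u)\to\infty$ as $u\to\infty$.
\item[(ii)] If $K_L$ is the part of (\ref{kernel}) with all degrees at most $L$, then $\Phi_{K_L}\uparrow\Phi_K$ and $\LL_{K_L}\uparrow\LL_K$.
\item[(iii)] Up to constant factors, $\Phi_K(u)$ equals the infimum of
\begin{equation}\label{dyadic}
\sum_\bm\psi(b_\bm,2^{|\bm|})+\sum_\bl\sum_{\bk\in B_\bl}\tau_\bk\ln\left(1+\frac{u^2\lambda_\bk}{\rho_\bl}\right),\qquad\rho_\bl=\sum_{\bm\geq\bl}b_\bm .
\end{equation}
\end{enumerate}
\end{lem}

\pf (i) Replace $b$ by $Ab$ and use $\ln(1+Ay)\leq A\ln(1+y)$. This gives the inequality for $\Phi_K$, and the one for $\Psi_K$ follows. If $\lambda_\bk>0$, then $\Phi_K(u)\geq\inf_{s>0}\{s+\ln(1+u^2\lambda_\bk/s)\}\to\infty$.

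(ii) Suppose that masses $b^L$ give a value at most $M$ for $K_L$. Then $b^L_\bm\leq M$ and $\sum_{N_\bm\geq R}b^L_\bm\leq M/\ln(e+R/M)$. Along a subsequence the masses converge in $\ell^1$, and Fatou's lemma gives $\Phi_K(u)\leq M$. Next, $\LL_{K_L}$ increases and is at most $\LL_K$, by g1. On a finite set $E$ the truncated fields converge in law to $X$, so $-\ln\E e^{-u\max_E|X|}\leq\lim\LL_{K_L}(u)$. Let $E$ increase to a countable dense set.

(iii) Move every mass in (\ref{Phi}) up to the nearest point of the form $(2^{m_i}-1)_i$. This does not decrease any $\rho_\bk$ and changes the dimensions by bounded factors. Now use the subadditivity of $\psi$. The converse follows by restricting to masses at these points. \eop

\section{Estimates for Gaussian fields with general coefficients}\label{field}

By Lemma \ref{elementary}(ii), and after replacing $K$ by $u^2K$, it suffices to prove (\ref{main1}) for kernels of finite rank and $u=1$. We make these reductions in the proofs of this section. The upper estimate does not need (M).

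\begin{thm}\label{upper}
For every kernel $K$ and every $u>0$, we have $\LL_K(u)\leq C\,\Phi_K(u)$.
\end{thm}

\pf Fix masses $b$ for which the two sums in (\ref{Phi}) are finite, and call these sums $P$ and $\Gamma$. Let $X'=\sum_\bk X'_\bk$ be the field with eigenvalues $\lambda'_\bk=\lambda_\bk\rho_\bk/(\lambda_\bk+\rho_\bk)$, decomposed into its components. The normal density of variance $\lambda$ is at least $(\lambda'/\lambda)^{1/2}$ times that of variance $\lambda'$. Hence
$$
\E e^{-\|X\|_\infty}\geq e^{-\Gamma/2}\,\E e^{-\|X'\|_\infty}.
$$
We have $X'=\sum_\bm b_\bm Y_\bm$, where $Y_\bm=\sum_{\bk\leq\bm}X'_\bk/\rho_\bk\in\mathcal{V}_\bm$. The variance $\sigma_\bm^2$ of $Y_\bm(x)$ does not depend on $x$, and
$$
\sum_\bm b_\bm\sigma_\bm^2=\sum_\bk\frac{\tau_\bk\lambda_\bk}{\lambda_\bk+\rho_\bk}\leq\Gamma .
$$
For $b_\bm>0$ put $t_\bm^2=2\ln(e+N_\bm/b_\bm)$. Each event $|Y_\bm(x)|\leq t_\bm\sigma_\bm$ has probability at least $1-e^{-t_\bm^2/2}\geq e^{-2b_\bm/N_\bm}$. By g2 and (\ref{norming}), these events hold for all such $\bm$ and all $x\in E_\bm$ with probability at least $e^{-CP}$. In that case
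$$
\|X'\|_\infty\leq2\sum_\bm b_\bm t_\bm\sigma_\bm\leq\sum_\bm b_\bm(t_\bm^2+\sigma_\bm^2)\leq2P+\Gamma .
$$
Thus $\LL_K(1)\leq C(P+\Gamma)$. \eop

\medskip
For the lower estimate, let $\kappa_0\leq1$ be an exponent valid in Lemma \ref{decay} for all factors that are not circles, and put
$$
\kappa=\kappa_0/d,\qquad\delta=\kappa/48 .
$$
The first step extracts a slowly varying weight from the variational problem.

\begin{lem}\label{weight}
Let $K$ have finite rank. There are numbers $\rho_\bl>0$, $\bl\in\mathbb{Z}_+^p$, such that, with $x_\bm:=2^{|\bm|}/\rho_\bm$,
\begin{gather}
\rho_{\mathbf{0}}\geq1,\qquad\rho_\bl\leq2^{\delta|\bl-\bm|}\rho_\bm\quad\mbox{for all }\bl,\bm,\label{slow}\\
\sum_{\bl\leq\bm}\frac1{\rho_\bl}\sum_{\bk\in B_\bl}\frac{\tau_\bk\lambda_\bk}{\lambda_\bk+\rho_\bl}\leq2\ln(e+x_\bm)\quad\mbox{for all }\bm,\label{spread}\\
\Phi_K(1)\leq C(1+\Gamma),\qquad\mbox{where }\ \Gamma:=\sum_\bl\sum_{\bk\in B_\bl}\tau_\bk\ln(1+\lambda_\bk/\rho_\bl).\label{PhiGamma}
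\end{gather}
\end{lem}

\pf Choose $\mathbf{L}$ so that the blocks $B_\bl$ with $\bl\leq\mathbf{L}$ contain the spectrum. For masses $(b_\bm)_{\bm\leq\mathbf{L}}$ define
$$
\rho_\bl=2^{-\delta|\bl|}+\sum_\bm b_\bm2^{-\delta|(\bl-\bm)_+|},\qquad P=\sum_\bm\psi(b_\bm,2^{|\bm|}).
$$
Then $\rho$ is non-increasing and satisfies (\ref{slow}). The function $P+\Gamma$ is continuous and coercive in $b$. Fix a global minimizer.

Add a unit mass at $\mathbf{0}$, and then replace each mass $s$ at $\bm$ by the masses $s2^{-\delta|\bm'-\bm|}$ at all $\bm'\geq\bm$. The weight that the new masses define in (\ref{dyadic}) is at least $\rho_\bl$, as the term $\bm'=\bm\vee\bl$ shows. With $j=|\bm'-\bm|$ we have
$$
\psi(s2^{-\delta j},2^{|\bm'|})\leq(1+2j)2^{-\delta j}\psi(s,2^{|\bm|}).
$$
Therefore $\Phi_K(1)\leq C(1+P+\Gamma)$. Halving $b$ multiplies $P$ by at most $(1+\ln2)/2$ and $\Gamma$ by at most $2$. Minimality then gives $P\leq7\Gamma$, and (\ref{PhiGamma}) follows.

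Now add to the minimizer the mass $s=\rho_\bm$ at $\bm\wedge\mathbf{L}$. This increases $P$ by at most $s\ln(e+x_\bm)$. For $\bl\leq\bm\wedge\mathbf{L}$ it increases $\rho=\rho_\bl$ by $s\leq\rho$, and
$$
\ln\frac{1+\lambda/\rho}{1+\lambda/(\rho+s)}=-\ln\left(1-\frac{\lambda s}{(\lambda+\rho)(\rho+s)}\right)\geq\frac{s}{2\rho}\,\frac{\lambda}{\lambda+\rho}.
$$
The decrease of $\Gamma$ cannot exceed the increase of $P$. This is (\ref{spread}). \eop

\medskip
Let $D$ be the rank of $K$. Conjugate subspaces have the same degrees and coefficients. We can therefore write $K(x,y)=\sum_{\nu=1}^D\lambda_\nu S_\nu(x)S_\nu(y)$ with real orthonormal functions $S_\nu$, each belonging to one block. We write $\rho_\nu$ for the weight of that block and $\widehat f(\nu)=\int fS_\nu$. For $j=0,1,\ldots$ put
$$
v_{j,\nu}=\frac{\lambda_\nu}{\lambda_\nu+4^j\rho_\nu},\qquad\NN_j=\sum_\nu v_{j,\nu}.
$$
Take independent standard Gaussian vectors $g^j\in\mathbb{R}^D$ and a parameter $\eta\in(0,1]$, and define
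$$
Z_j=\sum_\nu\left(\frac{\eta v_{j,\nu}}{\rho_\nu}\right)^{1/2}g^j_\nu S_\nu,\qquad f_j(x)=e^{-\E Z_j(x)^2/2}\sinh Z_j(x).
$$
The next lemma is the central estimate.

\begin{lem}\label{chaos}
There is $\eta$, depending only on $\M$, such that for every kernel of finite rank satisfying (M) and all $i\geq j\geq0$,
\begin{gather}
\E\|f_j\|_1\leq1,\qquad\E\|f_j\|_1^2\leq C,\label{f1}\\
\E\,g^j_\nu\widehat f_j(\nu)=(\eta v_{j,\nu}/\rho_\nu)^{1/2},\label{f2}\\
\E\sum_\nu\rho_\nu v_{j,\nu}\widehat f_i(\nu)^2\leq C\NN_j.\label{f3}
\end{gather}
\end{lem}

\pf The first inequality in (\ref{f1}) follows from $|\sinh|\leq\cosh$, and (\ref{f2}) is Gaussian integration by parts. The field $Z_j$ has the law of $Z_i$ plus an independent Gaussian field. In that coupling $f_i$ is a conditional expectation of $f_j$, so it suffices to prove (\ref{f3}) for $i=j$.

Fix $j$ and a base point $o$. For $\bk\in B_\bl$ write $v_\bk=\lambda_\bk/(\lambda_\bk+4^j\rho_\bl)$, and introduce the real functions
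$$
W_\bl(x)=\frac1{\rho_\bl}\sum_{\bk\in B_\bl}\tau_\bk v_\bk J_\bk(x,o),\qquad W=\sum_\bl W_\bl,\qquad\widetilde W=\sum_\bl\rho_\bl^2W_\bl .
$$
We have $\E Z_j(x)Z_j(o)=\eta W(x)$, and so $\E f_j(x)f_j(o)=\sinh(\eta W(x))$. The same identity holds with $\cosh$ in place of $\sinh$ throughout. By invariance,
\begin{equation}\label{moments}
\E\|f_j\|_1^2\leq\int\cosh(\eta W),\qquad\E\sum_\nu\rho_\nu v_{j,\nu}\widehat f_j(\nu)^2=\int\widetilde W\sinh(\eta W).
\end{equation}

\emph{Step 1: one block.} Let $n_\bl$ be the sum of $\tau_\bk v_\bk$ over $B_\bl$ and over the adjacent blocks $B_{\bl-\mathbf{e}_i}$ with $l_i\geq1$. Put $w_\bl=n_\bl/\rho_\bl$. By (\ref{slow}), (\ref{spread}) and $v_\bk\leq1$,
\begin{equation}\label{wbounds}
\sum_\bl n_\bl\leq C\NN_j,\qquad\sum_{\bl\leq\bm}w_\bl\leq C\ln(e+x_\bm),\qquad w_\bl\leq Cx_\bl .
\end{equation}
Let $\vartheta_i$ be the distance in $\M_i$ to the finite set of Lemma \ref{decay}, or to the base point if $\M_i$ is a circle, divided by the diameter of $\M_i$. The sets
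$$
R_\bm=\{2^{-m_i-1}<\vartheta_i\leq2^{-m_i}\mbox{ for all }i\}
$$
partition $\M$ up to a null set, and $R_\bm$ has measure at most $C2^{-|\bm|}$.

On $R_\bm$ we have $|W_\bl|\leq Cw_\bl2^{-\kappa_0(l_i-m_i)_+}$ for every $i$. This is trivial if $l_i\leq m_i$, and it follows from Lemma \ref{decay} if $\M_i$ is not a circle. On a circle, fix the other labels. By (M), the numbers $v_\bk$ decrease along $2^{l_i-1}\leq k_i<2^{l_i}$. Summation by parts bounds the cosine sum by $C2^{m_i}v_*$, where $v_*$ is the first of these numbers. By (M) and (\ref{slow}), the numbers in the preceding block are at least $v_*/2$, and their total multiplicity is $2^{l_i-1}$. Summing over the other labels gives the bound.

Write $r_+=|(\bl-\bm)_+|$ and $r_-=|(\bm-\bl)_+|$. Choosing the best $i$, and using (\ref{slow}), we obtain
\begin{equation}\label{block}
|W_\bl|\leq Cw_\bl2^{-\kappa r_+}\ \mbox{ on }R_\bm,\qquad4^{-r_-}x_\bm\leq x_\bl\leq4^{r_+}x_\bm .
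\end{equation}

\emph{Step 2: the exponential factor.} Group the blocks according to $\bm'=\bl\vee\bm$. By (\ref{wbounds}) and (\ref{block}), on $R_\bm$ we have
$$
|W|\leq C\sum_{\bm'\geq\bm}2^{-\kappa|\bm'-\bm|}\ln(e+x_{\bm'})\leq C\ln(e+x_\bm).
$$
Fix $\eta$ so small that
\begin{equation}\label{expW}
e^{\eta|W|}\leq(e+x_\bm)^{\kappa/16}\quad\mbox{on }R_\bm .
\end{equation}
Since $x_\bm\leq4^{|\bm|}$, this gives $\int\cosh(\eta W)\leq C$ and completes the proof of (\ref{f1}).

\emph{Step 3: fourth moments.} By (\ref{wbounds}) and (\ref{block}), on $R_\bm$ we have
$$
W_\bl^2\leq C2^{-\kappa r_+}\ln^2(e+x_\bm).
$$
Parseval's identity and the bound $|W_\bl|\leq w_\bl$ give
$$
\int_{R_\bm}W_\bl^2\leq C\frac{n_\bl}{\rho_\bl^2}\min\{1,y\},\qquad y:=n_\bl2^{-|\bm|}=2^{r_+-r_-}\frac{w_\bl}{x_\bl}.
$$
The last two bounds in (\ref{wbounds}) imply $w_\bl/x_\bl\leq C(e+x_\bl)^{-1/4}$. Hence, by (\ref{block}), $y\leq C2^{r_+-r_-/2}(e+x_\bm)^{-1/4}$. Using $\min\{1,y\}\leq y^{\kappa/2}$, we find
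\begin{equation}\label{fourth}
\int_{R_\bm}W_\bl^4\leq C\frac{n_\bl}{\rho_\bl^2}\,2^{-\kappa|\bl-\bm|/4}(e+x_\bm)^{-\kappa/16}.
\end{equation}

\emph{Step 4: summation.} By (\ref{slow}) and H\"older's inequality, for any $\bm$,
$$
|\widetilde W||W|^3\leq\rho_\bm^2\Big(\sum_\bl2^{2\delta|\bl-\bm|}|W_\bl|\Big)^4\leq C\rho_\bm^2\sum_\bl2^{9\delta|\bl-\bm|}W_\bl^4\leq C\sum_\bl2^{11\delta|\bl-\bm|}\rho_\bl^2W_\bl^4 .
$$
Since $\kappa/4=12\delta$, the estimates (\ref{expW}) and (\ref{fourth}) yield
$$
\int|\widetilde W||W|^3e^{\eta|W|}\leq C\sum_\bm\sum_\bl2^{-\delta|\bl-\bm|}n_\bl\leq C\NN_j .
$$
Finally, $\int\widetilde WW=\sum_\bk\tau_\bk v_\bk^2\leq\NN_j$ and $|\sinh z-z|\leq|z|^3e^{|z|}$. Together with (\ref{moments}), this proves (\ref{f3}). \eop

\begin{thm}\label{lower}
If the kernel $K$ satisfies (M), then $\Phi_K(u)\leq C(1+\LL_K(u))$ for every $u>0$.
\end{thm}

\pf Write $\LL=\LL_K(1)$. By (\ref{PhiGamma}), we must show that $\Gamma\leq C(1+\LL)$.

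Let $T\subset\mathbb{R}^D$ be the convex hull of the vectors $\pm(\sqrt{\lambda_\nu}S_\nu(x))_\nu$, $x\in\M$. Let $g$ be a standard Gaussian vector independent of the $g^j$. Then $\|X\|_\infty$ has the law of $\max_{t\in T}\langle g,t\rangle$. The functional Santal\'o inequality (due to K.~Ball, see \cite{AKM}) states that $\int e^{-F}\int e^{-F^*}\leq(2\pi)^D$ for an even convex function $F$ and its Legendre transform $F^*$. Applied to $F(y)=r\max_{t\in T}\langle y,t\rangle+|y|^2/2$, it gives
\begin{equation}\label{santalo}
(2\pi)^{-D/2}\int_{\mathbb{R}^D}e^{-\dist(y,rT)^2/2}\,dy\leq e^{\LL_K(r)}\leq e^{r\LL},\qquad r\geq1 .
\end{equation}
The last step is Jensen's inequality. The left side is the Wills functional \cite{Vit}. For $r=1$ it equals $\E e^{q_T(g)}$, where
$$
q_T(g)=\max_{t\in T}\left(\langle g,t\rangle-|t|^2/2\right)\geq0 .
$$

\emph{Step 1: a bound for $\NN_0$.} Let $T'$ be the body defined by the smaller eigenvalues $\rho_\nu v_{0,\nu}\leq\lambda_\nu$. By (\ref{santalo}) for $T'$ and g1, we have $\E e^{q_{T'}}\leq e^{\LL}$. Hence $\E q_{T'}^2\leq C(1+\LL)^2$. For $0<\theta\leq1$, the vector
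$$
\xi=\theta\big(\sqrt{\rho_\nu v_{0,\nu}}\,\widehat f_0(\nu)\big)_\nu
$$
belongs to $(1+\|f_0\|_1)T'$, and so
$$
\langle g^0,\xi\rangle-|\xi|^2/2\leq(1+\|f_0\|_1)\,q_{T'}(g^0).
$$
By (\ref{f2}) and (\ref{f3}), the left side has mean at least $(\theta\sqrt\eta-C\theta^2)\NN_0$. Fix a small $\theta$, and use (\ref{f1}) and the Cauchy--Schwarz inequality on the right side. This gives
\begin{equation}\label{N0}
\NN_0\leq C(1+\LL).
\end{equation}

\emph{Step 2: the large eigenvalues.} Let $A_j=\{\nu:\lambda_\nu\geq4^j\rho_\nu\}$, and choose $J$ so that $A_j$ is empty for $j>J$. Put
$$
\xi_i=\big(\sqrt{\lambda_\nu}\,\widehat f_i(\nu)\big)_\nu,\qquad Y_j=g+\sum_{i=j}^J2^{-i}\xi_i .
$$
We write $\Ent$ for differential entropy and $I$ for mutual information \cite{CT}. By independence, $\Ent(Y_j)-\Ent(Y_{j+1})=I(g^j;Y_j)$.

Let $R$ be one plus the integer part of $\sum_{i\leq J}2^{-i}\|f_i\|_1$. Then $\E R\leq3$, and comparison with the probabilities $2^{-r}$ shows that the Shannon entropy of $R$ is at most $3\ln2$. Moreover, $\dist(Y_0,RT)\leq|g|$. Gibbs' inequality and (\ref{santalo}) give
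$$
\Ent(Y_0\,|\,R=r)\leq\tfrac12\E|g|^2+\tfrac D2\ln(2\pi)+r\LL=\Ent(g)+r\LL .
$$
Consequently,
\begin{equation}\label{infoupper}
\sum_{j=0}^JI(g^j;Y_j)=\Ent(Y_0)-\Ent(g)\leq3(1+\LL).
\end{equation}

To bound each term from below, let $U_\nu=2^j(\rho_\nu/\lambda_\nu)^{1/2}Y_{j,\nu}$ for $\nu\in A_j$, and $U_\nu=0$ otherwise. For $\nu\in A_j$ we have $v_{j,\nu}\geq1/2$ and
$$
U_\nu=2^j(\rho_\nu/\lambda_\nu)^{1/2}g_\nu+\sum_{i=j}^J2^{j-i}\sqrt{\rho_\nu}\,\widehat f_i(\nu),
$$
where the coefficient of $g_\nu$ is at most $1$. By (\ref{f2}), (\ref{f3}) and Minkowski's inequality,
$$
\E\langle g^j,U\rangle\geq c\,\#A_j,\qquad\E|U|^2\leq C\NN_j .
$$
The Gaussian law maximizes entropy for a given second moment. So, for every real $s$,
$$
I(g^j;Y_j)\geq-\frac D2\ln\frac{\E|g^j-sU|^2}{D}\geq s\,\E\langle g^j,U\rangle-\frac{s^2}2\E|U|^2 .
$$
Optimizing in $s$ and using (\ref{infoupper}), we obtain
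\begin{equation}\label{Aj}
\sum_j\frac{(\#A_j)^2}{\NN_j}\leq C(1+\LL).
\end{equation}

\emph{Step 3: conclusion.} For $y>0$,
$$
\sum_{j\geq0}\frac y{y+4^j}\leq C\ln(1+y)\leq C'\left(\frac y{1+y}+\#\{j\geq0:4^j\leq y\}\right).
$$
Thus $\sum_j\NN_j\leq C\Gamma$ and $\Gamma\leq C(\NN_0+\sum_j\#A_j)$. By (\ref{N0}), (\ref{Aj}) and the Cauchy--Schwarz inequality,
$$
\Gamma\leq C(1+\LL)+C\sqrt{\Gamma(1+\LL)}.
$$
Hence $\Gamma\leq C(1+\LL)$. \eop

\medskip
Theorems \ref{upper} and \ref{lower} prove (\ref{main1}). To pass to probabilities we use the elementary inequalities
\begin{equation}\label{laplace}
\PP(\|X\|_\infty\leq t)\leq e^{ut-\LL_K(u)},\qquad\PP(\|X\|_\infty\leq n/u)\geq e^{-n}\quad\mbox{if }n\geq1+\LL_K(u).
\end{equation}
The second one follows from $\E e^{-u\|X\|_\infty}\leq\PP(\|X\|_\infty\leq n/u)+e^{-n}$.

\begin{cor}\label{smallball}
Let $K$ satisfy (M), and put
$$
\phi(\epsilon)=1-\ln\PP(\|X\|_\infty\leq\epsilon),\qquad\Theta(\epsilon)=\inf\{n\geq1:\Phi_K(n/\epsilon)\leq n\}.
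$$
Then $\phi(C\epsilon)\leq C\Theta(\epsilon)$ and $\Theta(C\epsilon)\leq C\phi(\epsilon)$ for all $\epsilon>0$, with $C$ depending only on $\M$.
\end{cor}

\pf If $n\geq1$ and $\Phi_K(n/\epsilon)\leq n$, then $1+\LL_K(n/\epsilon)\leq Cn$, and (\ref{laplace}) gives $\phi(C\epsilon)\leq1+Cn$. Conversely, for $n=\phi(\epsilon)<\infty$, (\ref{laplace}) gives $\LL_K(n/\epsilon)\leq2n$. Hence $\Phi_K(n/\epsilon)\leq Cn$, and $\Theta(C\epsilon)\leq Cn$. \eop

\begin{ex}
Some hypothesis on circle factors is necessary. For $K(x,y)=\cos(q(x-y))$ on the circle, $\LL_K(1)$ does not depend on $q\geq1$, while
$$
\Phi_K(1)\geq\inf_{s>0}\{\psi(s,q)+\ln(1+1/(2s))\}\to\infty,\qquad\mbox{as }q\to\infty .
$$
\end{ex}

\section{Estimates for the covering numbers}\label{cover}

The next lemma is the argument of Kuelbs and Li \cite{KL}, written for the function $\LL_K$.

\begin{lem}\label{KLlemma}
Let $\LL_K$ be finite and put $n(u)=1+\LL_K(u)$. For all $\epsilon,u>0$ and $A\geq1$,
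$$
\LL_K(u)-\frac{n(Au)}A-u\epsilon\sqrt{2n(Au)}-\ln2\ \leq\ \ln\CC(\epsilon,I_K)\ \leq\ n(u)+\frac{8n(u)^2}{u^2\epsilon^2}.
$$
\end{lem}

\pf For large $L$ we have $\CC(\epsilon,I_{K_L})\leq\CC(\epsilon,I_K)\leq\CC(\epsilon/2,I_{K_L})$. By Lemma \ref{elementary}(ii), it suffices to treat finite rank, with $\epsilon/2$ as the covering radius in the upper estimate.

Take a maximal family in $B_K$ with mutual distances greater than $\epsilon/2$. Put $t=n(u)/u$ and multiply the family by $4t/\epsilon$. The balls of radius $t$ about the resulting points are disjoint. By g3 and (\ref{laplace}), each has probability at least $\exp(-8t^2/\epsilon^2-n(u))$. This proves the upper estimate.

Now put $t=n(Au)/(Au)$ and $R=\sqrt{2n(Au)}$. By (\ref{laplace}) and g4, with probability at least $1/2$ the field lies in a union of $\CC(\epsilon,I_K)$ balls of radius $t+R\epsilon$. By g1 and (\ref{laplace}), each of these balls has probability at most $\exp(u(t+R\epsilon)-\LL_K(u))$. This proves the lower estimate. \eop

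\begin{thm}\label{covering}
For every kernel $K$ and every $\epsilon>0$, we have $\ln\CC(\epsilon,I_K)\leq C\,\Psi_K(\epsilon)$. If $K$ satisfies (M) and (R), then
$$
\ln\CC(\epsilon,I_K)\asymp\Psi_K(\epsilon),\qquad\mbox{as }\epsilon\to0^+,
$$
where the lower constant may depend on $K$.
\end{thm}

\pf If $n\geq1$ and $\Phi_K(\sqrt n/\epsilon)\leq n$, apply Theorem \ref{upper} and Lemma \ref{KLlemma} with $u=\sqrt n/\epsilon$. This gives the upper estimate.

Assume (M) and (R). By (\ref{main1}), for large $u$ the quantities $n(u)$, $\LL_K(u)$ and $\Phi_K(u)$ are comparable. Replacing $A$ in (R) by a large power of itself, we get $n(Au)\leq A\LL_K(u)/4$ for large $u$. Lemma \ref{KLlemma} then gives $c_1\in(0,1)$ such that
$$
\ln\CC(\epsilon,I_K)\geq c\,\Phi_K(u)\qquad\mbox{for }\epsilon=c_1\sqrt{\Phi_K(u)}/u\ \mbox{ and large }u .
$$
By Lemma \ref{elementary}(i), this $\epsilon$ is continuous in $u$ and decreases to $0$, so it takes all small values. For it we have $\Psi_K(\epsilon)\leq c_1^{-2}\Psi_K(\epsilon/c_1)\leq c_1^{-2}\Phi_K(u)$. \eop

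\medskip
In the rest of the paper all the factors are two-point homogeneous, so that $\bk\in\mathbb{Z}_+^p$ and $\tau_\bk\asymp\prod(1+k_i)^{d_i-1}$. Constants may now depend on $K$. The condition in the next result holds for geometric coefficients and for power coefficients with exponent below $-1$. It is preserved by tensor products, and by sums and minima of coefficients.

\begin{cor}\label{regular}
Let $\M$ be a product of compact two-point homogeneous spaces, circles included. Suppose that, for some $\gamma>0$ and $C_0$,
\begin{equation}\label{almost}
a_\bk\prod_i(1+k_i)^{1+\gamma}\leq C_0\,a_{\bk'}\prod_i(1+k_i')^{1+\gamma}\qquad\mbox{whenever }\bk'\leq\bk .
\end{equation}
Then $\ln\CC(\epsilon,I_K)\asymp\Psi_K(\epsilon)$, as $\epsilon\to0^+$.
\end{cor}

\pf Replacing $a_{\bk'}$ by $\sup_{\bk\geq\bk'}a_\bk$ changes the coefficients by a bounded factor. By Lemma \ref{elementary}(i), we may thus assume (M). The masses $b_\bm=\prod(1+m_i)^{-1-\gamma/2}$ show that $\Phi_K$ is finite. It remains to check the growth condition in (R).

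For an integer $q\geq2$, group the labels into the cells $Q_{\bk'}=\{\bk:\lfloor\bk/q\rfloor=\bk'\}$. By (\ref{almost}), with constants independent of $q$,
$$
\sum_{\bk\in Q_{\bk'}}\tau_\bk\leq Cq^d\tau_{\bk'},\qquad\sum_{\bk\in Q_{\bk'}}a_\bk\leq\begin{cases}Cq^{-\gamma}a_{\bk'},&\bk'\neq\mathbf{0},\\ Ca_{\mathbf{0}},&\bk'=\mathbf{0}.\end{cases}
$$
Given masses $b$, put the mass $q^db_\bm$ at the top corner of $Q_\bm$. The first sum in (\ref{Phi}) is multiplied by at most $Cq^d$, and the new weight on $Q_{\bk'}$ is $q^d\rho_{\bk'}$. Let $A=q^{d+\gamma/2}$. By the concavity of the logarithm, and since $\tau\ln(1+y/\tau)$ increases in $\tau$,
$$
\sum_{\bk\in Q_{\bk'}}\tau_\bk\ln\left(1+\frac{A^2u^2\lambda_\bk}{q^d\rho_{\bk'}}\right)\leq Cq^d\tau_{\bk'}\ln\left(1+\frac{u^2\lambda_{\bk'}}{\rho_{\bk'}}\right),\qquad\bk'\neq\mathbf{0}.
$$
For $\bk'=\mathbf{0}$ there is an additional term $Cq^d\ln q$. Hence $\Phi_K(Au)\leq Cq^d(\Phi_K(u)+\ln q)$. Since $\Phi_K(u)\to\infty$, condition (R) holds when $q$ is large. \eop

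\subsection{Estimates for kernels of general mixed smoothness}\label{mixed}

Let $\mathcal{A}$ be a non-empty compact subset of $(1/2,\infty)^p$, and consider a kernel with
\begin{equation}\label{mixedkernel}
\lambda_\bk\asymp\min_{\mathbf{s}\in\mathcal{A}}\prod_{i=1}^p(1+k_i)^{-2s_id_i}.
\end{equation}
If $\mathcal{A}$ is one point, $\mathcal{H}_K$ is a Sobolev space of mixed smoothness. If $\mathcal{A}$ is finite, it is an intersection of such spaces. Let $\Sigma=\{\bx\geq0:\sum x_i=1\}$, and put
$$
\omega(\bx)=\max_{\mathbf{s}\in\mathcal{A}}\langle\mathbf{s},\bx\rangle,\qquad s=\min_\Sigma\omega,\qquad\Sigma_t=\{\bx\in t\Sigma:\omega(\bx)\leq st+1\}.
$$
The convex set $\Sigma_t$ describes the blocks of dimension about $2^t$ whose eigenvalues are nearly the largest. Let $V(t)$ be the volume of its $1$-neighborhood in $\mathbb{R}^p$, and let $r(t)=1+\operatorname{diam}\Sigma_t$.

\begin{prop}\label{mixedprop}
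On a product of compact two-point homogeneous spaces, a kernel with eigenvalues (\ref{mixedkernel}) satisfies
$$
\ln\CC\big(2^{-st}\sqrt{r(t)},\,I_K\big)\asymp2^tV(t),\qquad\mbox{as }t\to\infty .
$$
\end{prop}

\pf Condition (\ref{almost}) holds. Write $V=V(t)$ and $r=r(t)$, and note that $V\geq cr$. Put
$$
\epsilon=2^{-st}\sqrt r,\qquad n=2^tV,\qquad\mu=n/r,\qquad u=\sqrt n/\epsilon .
$$
It suffices to show that the infimum of (\ref{dyadic}) has order $n$. Indeed, Lemma \ref{elementary} then gives $\Psi_K(\epsilon)\asymp n$, and Corollary \ref{regular} applies. With $\bx(\bl)=(d_il_i)_i$, the block $B_\bl$ has dimension of order $2^{|\bl|}$, and on it
$$
u^2\lambda_\bk\asymp\mu\,4^{\,st-\omega(\bx(\bl))}.
$$
Let $U$ be the closed $d$-neighborhood of $\Sigma_t$.

\emph{Upper estimate.} For a block $\bl$ put $y=|\bl|-t$, $z=\omega(\bx(\bl))-s|\bl|\geq0$ and $q=\lceil1+|y|+z\rceil$. The point $\bx(\bl)$ is within $|y|$ of a point of $t\Sigma$ at which $\omega\leq st+Cq$. Let $\bx_0$ minimize $\omega$ on $t\Sigma$. By convexity, $\bx(\bl)\in\bx_0+Cq(U-\bx_0)$. So there are at most $Cq^pV$ blocks with a given $q$, and they all lie below some $\bm_q$ with $|\bm_q|\leq t+Cqr$.

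Put the mass $\mu q^{-3}$ at $\bm_q$, for each $q\geq1$. Since $\mu\geq c2^t$, the first sum in (\ref{dyadic}) is at most $C\mu r\sum q^{-2}\leq Cn$. The block $\bl$ contributes to the second sum at most
$$
C2^{t+y}\ln\left(1+Cq^34^{-sy-z}\right)\leq C2^tq^32^{-cq}.
$$
Here we use $\ln(1+v)\leq v$ and $s>1/2$ if $y\geq0$, and $\ln(1+v)\leq Cv^{1/(4s)}$ if $y<0$. The second sum is therefore at most $Cn$.

\emph{Lower estimate.} The set $\Lambda=\{\bl:\bx(\bl)\in U\}$ has at least $cV$ elements. For them, $|\bl|=t+O(1)$ and $u^2\lambda_\bk\geq c\mu$ on $B_\bl$. Given $\bm$, put $j=1+(|\bm|-t)_+$. The points $\bx(\bl)$ with $\bl\in\Lambda$ and $\bl\leq\bm$ lie in a ball of radius $Cj$. A slab of width $Cj$ orthogonal to a diameter contains at most a fraction $Cj/r$ of the volume of a convex body whose diameter has order $r$. Hence
\begin{equation}\label{count}
\#\{\bl\in\Lambda:\bl\leq\bm\}\leq C\min\left\{j^p,\frac{jV}r\right\}\leq C\frac Vr\ln\left(e+\frac{2^{|\bm|}}\mu\right).
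\end{equation}
For the last step, use the second entry of the minimum when $2^{j/2}\geq V/r$, and the first entry otherwise.

Take any masses $b$. If $\rho_\bl\leq\mu$ on at least half of $\Lambda$, then the second sum in (\ref{dyadic}) is at least $cn$. Otherwise $\sum_{\bm\geq\bl}\min\{b_\bm,\mu\}\geq\mu$ on at least half of $\Lambda$. Summing over these $\bl$ and using (\ref{count}), we get
$$
c\mu V\leq\frac Vr\sum_\bm\min\{b_\bm,\mu\}\ln\left(e+\frac{2^{|\bm|}}\mu\right)\leq\frac Vr\sum_\bm\psi(b_\bm,2^{|\bm|}).
$$
In this case the first sum is at least $c\mu r=cn$. \eop

\begin{ex}\label{expoly}
Let $\mathcal{A}$ be finite. The minimizers of $\omega$ on $\Sigma$ form a polytope $F$, of dimension $m$ say. Since $\omega$ is piecewise linear, $\Sigma_t$ contains $tF$ and stays within a bounded distance of it. Thus $V(t)\asymp t^m$, while $r(t)\asymp1$ if $m=0$ and $r(t)\asymp t$ if $m\geq1$. Therefore
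$$
\ln\CC(\epsilon,I_K)\asymp\begin{cases}\epsilon^{-1/s},&m=0,\\ \epsilon^{-1/s}[\ln(1/\epsilon)]^{\,m+1/(2s)},&m\geq1.\end{cases}
$$
For the torus and $\mathcal{A}=\{(s,\ldots,s)\}$, this is the order proved in \cite{BNU}. For $p=1$ and $a_k=k^{-d-\gamma}$, the last example of \cite{GJ}, it is the classical Sobolev order $\epsilon^{-2d/(2d+\gamma-1)}$ \cite{BS}.
\end{ex}

\begin{ex}
Let $p\geq2$, and let $\mathcal{A}\subset(1/2,\infty)^p$ be the Euclidean ball with center $(s_0,\ldots,s_0)$ and radius $\varrho>0$. Then $s=s_0+\varrho/\sqrt p$, and for large $t$ the set $\Sigma_t$ is a $(p-1)$-dimensional ball with radius of order $\sqrt t$. Hence
$$
\ln\CC(\epsilon,I_K)\asymp\epsilon^{-1/s}[\ln(1/\epsilon)]^{(p-1)/2+1/(4s)}.
$$
Here the factor $\sqrt{r(t)}$ in the radius is the fourth root of a logarithm, which cannot happen for a finite set $\mathcal{A}$.
\end{ex}

Two questions remain outside these results. First, condition (R) cannot simply be removed from Theorem \ref{covering}: the function $\Psi_K$ is infinite when the field is unbounded, whereas $I_K$ is always compact. For kernels that fail (R), such as those near the threshold of boundedness, we obtain the small ball probabilities under (M), but not the order of the covering numbers. Second, all our estimates are weak equivalences. They identify $\Psi_K$ as a normalization of the correct order for the asymptotic limit asked about in \cite{GJ}, but they do not decide whether $\ln\CC(\epsilon,I_K)/\Psi_K(\epsilon)$ converges.

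\bigskip
\noindent\textsc{Keywords}: covering numbers; small ball probabilities; positive definite kernel; symmetric space; mixed smoothness

\medskip
\noindent\textsc{MSC}: 47B06; 60G15; 46E22; 43A85; 41A46

\end{document}
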